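# Optimal Rates and Statistical Inference for Equilibrium Values in Multi-Player Contextual Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games with linear contextual payoffs, the equilibrium value can be estimated from $T$ rounds of bandit feedback at rate $T^{-1/2}$. What remains true in general-sum games, where equilibrium payoffs are discontinuous functions of the game? For two players with $m\ge k$ actions and contexts with a bounded density, we show that the best rate valid for all games is exactly $T^{-1/(2n)}$, where $n=\min(m-1,k)$, with an extra factor $\log T$ for $2\times2$ games. This holds although the model is parametric, and even if the equilibrium is unique at almost every context. For a fixed number $N\ge3$ of players, $n$ is replaced by $2^{\Theta(m)}$. We then construct one estimator that is $\sqrt T$-consistent and yields valid Wald intervals, for any number of players, in two situations. The first is every game whose covariates can shift incentives in all directions. The second is almost every game, under an arbitrary context distribution. Neither requires uniqueness, regularity or a margin condition. Finally, we show that $\sqrt T$ inference can be incompatible with sublinear Nash-gap regret.

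## 1 Introduction

Suppose several hotels post room rates each night after seeing common market signals. An analyst records the signals, the rates and the noisy profits, and asks what the hotels would earn on average in equilibrium. If there are two hotels and one gains what the other loses, the answer is the value of a zero-sum game. Most markets are different: there are several sellers, and a price war hurts all of them.

Xiang, Wang and Cai (2026) formalized the zero-sum case as an online contextual matrix game. They gave a $\sqrt T$-consistent value estimator and left inference for multi-agent equilibria as an open direction. Their analysis, like work on optimal values for a single decision maker (Luedtke and van der Laan, 2016; Shen, Cai and Song, 2024), rests on the fact that a small payoff error causes a small value error. This fails in general-sum games. A nearly indifferent player can switch actions and change the other players' payoffs by a constant.

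Other literatures study different targets. Empirical game theory gives guarantees for approximate equilibria and for Lipschitz properties of a game (Areyan Viqueira et al., 2019; Cousins et al., 2022). Work on general-sum contextual games bounds the Nash gap (Chen and Zhang, 2026). However, a profile with a small gap can be far from every exact equilibrium (Etessami and Yannakakis, 2010). The econometrics of games mainly studies the inverse problem of recovering payoffs from equilibrium play (Ciliberto and Tamer, 2009; Beresteanu, Molchanov and Molinari, 2011).

This leaves a basic question: *how accurately can exact equilibrium values be learned, and when is ordinary $\sqrt T$ inference possible?*

Without contexts, a jump in the equilibrium payoff rules out locally uniform consistency. With contexts, the target is an average, and averaging smooths the jumps. We determine how much.

**Contributions.** We make three contributions.

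First, we find the optimal rate for two players (Theorem 2). It is $T^{-1/4}$ for $3\times3$ games and $T^{-1/18}$ for $10\times10$ games. The same rate governs equilibrium strategies, already in zero-sum games. With three or more players, the exponent is exponentially small in the number of actions (Theorem 3).

Second, we give Wald intervals of length $O_p(T^{-1/2})$ for the best and worst equilibrium values, with any number of players and adaptively collected data (Theorem 5). They are valid at every game with rich covariates and a continuous context density. They are also valid at almost every game, whatever the context distribution.

Third, we show that the persistent exploration used by these intervals cannot be dropped. Nash-gap regret $R$ can force an estimation error of order $(RT)^{-1/4}$ (Theorem 6).

Several ingredients are due to others. Sequential one-step estimation with inverse standard deviation weights comes from Luedtke and van der Laan (2016, 2018); see Leiner et al. (2026) for a recent version with adaptive data. Our finite-sample bound uses the containment argument of Areyan Viqueira et al. (2019). The two-player lower bound adapts the classical sensitivity of a Jordan block (Trefethen and Embree, 2005). The multi-player lower bound uses equilibria to carry out arithmetic, as in Datta (2003) and Etessami and Yannakakis (2010). Regularizing a game through action-specific payoff shifts goes back to Harsanyi (1973), and the semismoothness theorem we use is due to Bolte, Daniilidis and Lewis (2009).

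Section 2 defines the model, Section 3 the procedures, and Section 4 states the results. Section 5 concludes. All proofs are in the supplementary material.

## 2 Framework

**Notation and Preliminaries.** We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, $B(b,r)$ for a ball, and $\mathrm{Leb}$ for Lebesgue measure. Positive constants $c,C$ may depend on the game and the distributions, but not on $t$, $T$ or $\epsilon$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is.

### 2.1 Online Contextual Games

There are $N$ players, and player $i$ has $m_i\ge2$ actions. Let $\mathcal A=\prod_i[m_i]$ and $\mathcal X=\prod_i\Delta_{m_i}$. In round $t$, a context $z_t=(1,w_t)\in\mathbb R^d$ is revealed, where $w_t\in[0,1]^s$, $s\ge1$ and $d=s+1$. We identify $z$ with $w$. A profile $a_t\in\mathcal A$ is drawn from a behavior policy $\pi_t(\cdot\mid z_t)$, and we observe

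$$r_{t,i}=z_t^\top\beta_i^{a_t}+e_{t,i},\qquad i\in[N].$$

Stacking the coefficients into $\beta\in\mathbb R^p$ gives $r_t=X_t\beta+e_t$, with $X_t=X(z_t,a_t)\in\mathbb R^{N\times p}$. The $\sigma$-field $\mathcal F_{t-1}$ contains the earlier rounds and all auxiliary randomness drawn before $z_t$. The policy $\pi_t$ is known and $\mathcal F_{t-1}$-measurable.

**Assumption 2.1** (Sampling). The context $z_t$ is independent of $\mathcal F_{t-1}$ and has an unknown law $P$ with $\Sigma=\mathbb E zz^\top\succ0$. Given $\mathcal F_{t-1}$, $z_t$ and $a_t=a$, the noise has mean zero, covariance $\Omega_a$, and $\sigma_e$-sub-Gaussian coordinates.

**Assumption 2.2** (Exploration). There is $\pi_0>0$ such that $\pi_t(a\mid z)\ge\pi_0$ for all $t,a,z$.

Both assumptions are in force for all upper bounds. The lower bounds hold without Assumption 2.2.

### 2.2 Equilibrium Values

Let $u_i(x;b,z)$ be player $i$'s expected payoff under the mixed profile $x$, parameter $b$ and context $z$. All players maximize. Let $\mathcal E_b^\epsilon(z)$ be the set of profiles in which every action used is within $\epsilon$ of a best response. These sets are compact, and as $\epsilon\downarrow0$ they decrease to the set $\mathcal E_b(z)$ of Nash equilibria.

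Fix weights $\lambda\in\mathbb R^N$ with $\|\lambda\|_1=1$, and put $W=\sum_i\lambda_iu_i$. Define

$$g^\epsilon(b,z)=\max_{x\in\mathcal E_b^\epsilon(z)}W(x;b,z),\qquad g=g^0,\qquad V(b)=\mathbb E\,g(b,z).$$

Our target is $V(\beta)$, the **best equilibrium value**. Replacing $\lambda$ by $-\lambda$ gives the negative of the worst value. Together these bound the value of every equilibrium policy, and they agree if the equilibrium is unique at almost every context.

The function $g$ is semialgebraic and locally bounded, but generally discontinuous. If $\sqrt d\,\|b-b'\|\le\delta$, all payoffs differ by at most $\delta$. Hence

$$\mathcal E_b^\epsilon(z)\subseteq\mathcal E_{b'}^{\epsilon+2\delta}(z),\qquad g^\epsilon(b,z)\le g^{\epsilon+2\delta}(b',z)+\delta. \tag{1}$$

## 3 Proposed Methods

Let $G_t=\sum_{l\le t}X_l^\top X_l$, and let $\widehat\beta_t$ be the minimum-norm least-squares estimator.

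### 3.1 Method for Arbitrary Games

The **plug-in estimator** is $\widehat V_T^{\rm PI}=T^{-1}\sum_{t\le T}g(\widehat\beta_T,z_t)$. Given $\sigma_e$ and a level $\alpha$, set $\epsilon_T=\sigma_e d\sqrt{2NT/\alpha}\,/\lambda_{\min}(G_T)$. The **upper confidence bound** is

$$U_T=\frac1T\sum_{t\le T}g^{2\epsilon_T}(\widehat\beta_T,z_t)+\epsilon_T+\big(\sqrt d\,\|\widehat\beta_T\|+\epsilon_T\big)\sqrt{\frac{2\log(2/\alpha)}T},$$

with $U_T=\infty$ if $G_T$ is singular. Applying this to both $\lambda$ and $-\lambda$ gives an interval for the whole range of equilibrium values.

### 3.2 Method for $\sqrt T$ Inference

A one-step correction needs the gradient of $V$. Averaging pointwise gradients of $g$ gives the wrong answer, because it misses the movement of the boundaries across which $g$ jumps. We therefore smooth in the parameter before differentiating.

Fix a smooth probability density $\varphi$ supported in the unit ball of $\mathbb R^p$, and put

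$$g_h(b,z)=\int g(b+hv,z)\varphi(v)\,dv,\qquad V_h(b)=\mathbb E\,g_h(b,z).$$

Let $\mathbb P_t$ denote the average over $z_1,\dots,z_{t-1}$. Let $\widehat\Omega_{a,t}$ be the average outer product of the least-squares residuals from the earlier rounds with profile $a$.

**Algorithm 1** (Smoothed one-step estimator). For $t=1,\dots,T$:

1. Draw $\zeta_t$ uniformly from the unit ball, independently of the past. Set $b_t=\widehat\beta_{t-1}+t^{-1/2}\zeta_t$ and $h_t=t^{-3/4}$.
2. Compute $\gamma_t=\mathbb P_t\nabla_b g_{h_t}(b_t,z)$.
3. With $X=X(z,a)$, compute
$$\widehat Q_t=\mathbb P_t\sum_a\pi_t(a\mid z)X^\top X,\qquad \widehat S_t=\mathbb P_t\sum_a\pi_t(a\mid z)X^\top\widehat\Omega_{a,t}X.$$
4. Set $\eta_t=\widehat Q_t^{-1}\gamma_t$ and $\widehat\sigma_t^2=\operatorname{Var}_{\mathbb P_t}g(b_t,z)+\eta_t^\top\widehat S_t\eta_t$.
5. Observe round $t$, and set $Y_t=g(b_t,z_t)+\eta_t^\top X_t^\top(r_t-X_tb_t)$.

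If a quantity is undefined or $\widehat\sigma_t=0$, use $Y_t=0$ and $\widehat\sigma_t=1$. Return

$$\widehat V_T=\frac{\sum_tY_t/\widehat\sigma_t}{\sum_t1/\widehat\sigma_t},\qquad \widehat{\rm se}_T=\frac{\sqrt T}{\sum_t1/\widehat\sigma_t}.$$

The bandwidth lies between two scales. We need $h_t\gg t^{-1}$ so that enough contexts fall near the jumps, and $h_t\ll t^{-1/2}$ so that the smoothing bias is negligible. The perturbation $\zeta_t$ lets us work with properties of $V$ that hold only on average over small balls.

## 4 Theoretical Results

### 4.1 Results for Arbitrary Games

Call an upper bound $U$ *honest* if $\Pr_b\{V(b)\le U\}\ge1-\alpha$ for every $b\in\mathbb R^p$.

**Theorem 1 (Finite-sample coverage).** *The bound $U_T$ is honest for every $T$.*

We say that a rate $\rho_T$ is **attained at $\beta$** if:

- $(U_T-V(\beta))_+=O_p(\rho_T)$ under $\beta$; and
- whenever $\beta$ has a unique equilibrium at almost every context, $\widehat V_T^{\rm PI}-V(b)=O_p(\rho_T)$ under $b$, uniformly over $\|b-\beta\|\le T^{-1/2}$.

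We say that $\rho_T$ is **unimprovable at $\beta$** if the following holds with uniform contexts and independent standard normal noise. There is $c>0$ such that, for all large $T$, every behavior policy, every honest $U$ with $\alpha\le1/4$, and every estimator $\widetilde V$,

$$\Pr\nolimits_\beta\{U-V(\beta)\ge c\rho_T\}\ge\tfrac12,\qquad \sup_{\|b-\beta\|\le T^{-1/2}}\Pr\nolimits_b\{|\widetilde V-V(b)|\ge c\rho_T\}\ge\tfrac14.$$

**Assumption 4.1** (Density). The covariate $w$ has a bounded density on $[0,1]^s$.

**Theorem 2 (Optimal rate for two players).** *Let two players have $m\ge k\ge2$ actions. Put $n=\min(m-1,k)$ and*

$$\rho_T=\begin{cases}T^{-1/(2n)},&n\ge2,\\ T^{-1/2}\log T,&m=k=2.\end{cases}$$

*(a) Under Assumption 4.1, $\rho_T$ is attained at every $\beta$, for every $\lambda$.*

*(b) For $\lambda=(1/2,1/2)$, $\rho_T$ is unimprovable at some $\beta_0$ that has a unique equilibrium at almost every context.*

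*(c) Under Assumption 4.1, every measurable selection $\widehat x(z)\in\mathcal E_{\widehat\beta_T}(z)$ satisfies*

$$\int\operatorname{dist}\big(\widehat x(z),\mathcal E_\beta(z)\big)\,dP(z)=O_p(\rho_T).$$

*With uniform contexts and normal noise, there is a zero-sum $\beta_0$ such that, for large $T$, every procedure incurs loss at least $c\rho_T$, with probability at least $1/4$, at some zero-sum game within $T^{-1/2}$ of $\beta_0$.*

The exponent depends on the number of actions and not on the number of covariates. The game in (b) differs from a zero-sum game only by a term that affects nobody's incentives. Thus the zero-sum rate is lost under a very mild departure from that model.

Xiang, Wang and Cai (2026) bound the strategy error in probability at one random context, under a uniform error-bound condition. Part (c) needs no such condition and controls the average over contexts, which rare ill-conditioned contexts can dominate. The proof is in Section A.3.

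**Theorem 3 (Rates for three or more players).** *Let $N\ge3$ players have $m\ge3$ actions each.*

*(a) Under Assumption 4.1, $T^{-1/(2\overline\kappa)}$ is attained at every $\beta$, where $\overline\kappa=N^{C_0Nm}$ and $C_0$ is universal.*

*(b) For some $\lambda$ and some $\beta_0$ with a unique equilibrium at almost every context, $T^{-1/(2\underline\kappa)}$ is unimprovable, where*

$$\underline\kappa=2^{\lfloor N/3\rfloor\lfloor(m-1)/2\rfloor-1}.$$

Contexts therefore always give a polynomial rate. For fixed $N\ge3$, its worst-case exponent is $2^{-\Theta(m)}$. The proof is in Section A.4.

### 4.2 Results for $\sqrt T$ Inference

We now allow any number of players and actions. Let $D=\sum_i(m_i-1)$, and collect the players' incentives in

$$F(x,w;b)=\big(u_i(a,x_{-i};b,z)-u_i(m_i,x_{-i};b,z)\big)_{i\in[N],\,a<m_i}\in\mathbb R^D.$$

**Assumption 4.2** (Richness). For every $x\in\mathcal X$, the affine map $w\mapsto F(x,w;\beta)$ from $\mathbb R^s$ to $\mathbb R^D$ is onto.

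Richness holds if each non-baseline action has a covariate that shifts only that action's payoff, with a nonzero coefficient that does not depend on the rivals' actions. An action-specific cost is an example. The condition places no restriction on the intercepts, and hence none on the baseline game.

**Theorem 4 (Rich covariates give a Lipschitz value).** *Under Assumption 4.2, for all $b,b'$ in a ball around $\beta$,*

$$\int_{[0,1]^s}|g(b,w)-g(b',w)|\,dw\le C\|b-b'\|. \tag{2}$$

*If Assumption 4.1 also holds, $T^{-1/2}$ is attained at $\beta$. The parameters satisfying Assumption 4.2 form an open set, whose complement is null when $s\ge2D$.*

Even then, $V$ can have kinks, because different equilibria can tie. The next theorem allows this.

**Assumption 4.3** (Studentization). Every $\Omega_a$ is positive definite, and the functions $z\mapsto\pi_t(a\mid z)$ belong to a fixed, suitably measurable VC-subgraph class.

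The class condition covers any fixed semialgebraic rule applied to finitely many running statistics or posterior draws. The policy need not converge.

**Theorem 5 (Asymptotic normality of the value estimator).** *Suppose Assumption 4.3 holds. For every context law $P$, there is a Lebesgue-null set $\mathcal N\subset\mathbb R^p$, depending only on $P$ and $\lambda$, with the following property. If either*

*(i) Assumption 4.2 holds and $w$ has a density that is continuous on $[0,1]^s$, or*

*(ii) $\beta\notin\mathcal N$,*

*then*

$$\frac{\widehat V_T-V(\beta)}{\widehat{\rm se}_T}\xrightarrow{D}N(0,1),\qquad \widehat{\rm se}_T=O_p(T^{-1/2}).$$

Consequently, $\widehat V_T\pm1.96\,\widehat{\rm se}_T$ has asymptotic coverage 95%. The algorithm does not need to know which case applies.

In case (ii), contexts may be discrete, continuous or singular. This case does not follow simply from generic regularity of equilibria. A generic game can still have jumps at some contexts, and $P$ may put its mass arbitrarily close to them.

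The normal limit is pointwise in $\beta$. At a kink, regular estimation is impossible (Hirano and Porter, 2012), while Theorem 1 still supplies uniform one-sided coverage. The proof is in Sections B.2 and B.3.

Finally, we examine Assumption 2.2. If the players randomize independently according to $x_t$, their Nash-gap regret is

$$\operatorname{Reg}(T)=\sum_{t\le T}\sum_i\Big\{\max_a u_i(a,x_{t,-i};\beta,z_t)-u_i(x_t;\beta,z_t)\Big\}.$$

**Theorem 6 (Necessity of persistent exploration).** *Take uniform contexts with $s=2$, independent standard normal noise, and $\lambda=(0,1)$. There is a $2\times2$ game $\beta_0$ satisfying Assumption 4.2 with the following property. If a policy has $\mathbb E_{\beta_0}\operatorname{Reg}(T)\le R$, where $R\ge1$, then every estimator satisfies*

$$\sup_{\|b-\beta_0\|\le(RT)^{-1/4}}\Pr\nolimits_b\Big\{|\widetilde V-V(b)|\ge\tfrac18(RT)^{-1/4}\Big\}\ge\tfrac14.$$

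Thus locally uniform $\sqrt T$-consistency can require linear regret, even with rich covariates. The proof is in Section B.4.

## 5 Conclusion

Beyond zero-sum games, a linear payoff model does not guarantee a parametric rate for equilibrium values. The worst-case exponent decays inversely with the number of actions for two players, and exponentially for three or more. Nevertheless, one estimator gives $\sqrt T$ Wald intervals for almost every game, and for every game with rich covariates and a continuous context density.

These results are statistical. Finding a best equilibrium is NP-hard in general (Gilboa and Zemel, 1989), and our constants depend on the game. Theorem 3 also leaves a factor $\log N$ between the bounds on $\log\kappa$ when the number of players grows.

## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford.

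Areyan Viqueira, E., Cousins, C., Upfal, E. and Greenwald, A. (2019). Learning equilibria of simulation-based games. arXiv:1905.13379.

Basu, S. and Lerario, A. (2021). Hausdorff approximations and volume of tubes of singular algebraic sets. arXiv:2104.05053.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Beresteanu, A., Molchanov, I. and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica* 79.

Bolte, J., Daniilidis, A. and Lewis, A. (2009). Tame functions are semismooth. *Math. Program.* 117.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Chen, C. and Zhang, Y. (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.

Ciliberto, F. and Tamer, E. (2009). Market structure and multiple equilibria in airline markets. *Econometrica* 77.

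Cluckers, R. and Miller, D. J. (2011). Stability under integration of sums of products of real globally subanalytic functions and their logarithms. *Duke Math. J.* 156.

Cousins, C., Mishra, B., Areyan Viqueira, E. and Greenwald, A. (2022). Computational and data requirements for learning generic properties of simulation-based games. arXiv:2208.06400.

Datta, R. S. (2003). Universality of Nash equilibria. *Math. Oper. Res.* 28.

Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.

Gilboa, I. and Zemel, E. (1989). Nash and correlated equilibria: some complexity considerations. *Games Econ. Behav.* 1.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

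Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.

Luedtke, A. R. and van der Laan, M. J. (2018). Parametric-rate inference for one-sided differentiable parameters. *J. Amer. Statist. Assoc.* 113.

Shen, Y., Cai, H. and Song, R. (2024). Doubly robust interval estimation for optimal policy evaluation in online learning. *J. Amer. Statist. Assoc.* 119.

Trefethen, L. N. and Embree, M. (2005). *Spectra and Pseudospectra*. Princeton.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge.

van den Dries, L. and Miller, C. (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.

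Xiang, L., Wang, Y. and Cai, H. (2026). Policy optimization and statistical inference for online contextual matrix games. arXiv:2608.17173.

---

# Supplementary Material

Sections A and B prove the results of Sections 4.1 and 4.2. Section C contains a least-squares bound and the published results that we use.

## A Proofs of Results for Arbitrary Games

### A.1 Finite-Sample Coverage (Theorem 1)

Martingale orthogonality gives $\mathbb E\|\sum_tX_t^\top e_t\|^2\le TdN\sigma_e^2$. Since $\widehat\beta_T-\beta=G_T^{-1}\sum_tX_t^\top e_t$ when $G_T$ is invertible, Markov's inequality shows that $\sqrt d\,\|\widehat\beta_T-\beta\|\le\epsilon_T$ with probability at least $1-\alpha/2$. On this event, (1) and the triangle inequality give

$$g(\beta,z)\le g^{2\epsilon_T}(\widehat\beta_T,z)+\epsilon_T\ \text{ for all }z,\qquad \sqrt d\,\|\beta\|\le\sqrt d\,\|\widehat\beta_T\|+\epsilon_T.$$

Also $|g(\beta,z)|\le\sqrt d\,\|\beta\|$. By Hoeffding's inequality, with probability at least $1-\alpha/2$,

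$$V(\beta)\le \frac1T\sum_tg(\beta,z_t)+\sqrt d\,\|\beta\|\sqrt{2\log(2/\alpha)/T}.$$

On both events, $V(\beta)\le U_T$. ∎

### A.2 Reduction to Perturbation Bounds

Let $g_-^\epsilon$ be $g^\epsilon$ with $-\lambda$ in place of $\lambda$. Define the nonnegative function

$$\Gamma^\epsilon=(g^\epsilon-g)+(g_-^\epsilon-g_-^0).$$

**Lemma A.1.** *Let $\rho(\epsilon)$ be $\epsilon^{1/\kappa}$ with $\kappa\ge1$, or $\epsilon\log(1/\epsilon)$.*

*(a) If $\mathbb E\,\Gamma^\epsilon(\beta,z)\le C\rho(\epsilon)$ for small $\epsilon$, then $\rho(T^{-1/2})$ is attained at $\beta$.*

*(b) Let $\beta_\theta=\beta_0+\theta\upsilon$ for a fixed vector $\upsilon$. If $V(\beta_\theta)-V(\beta_0)\ge c\rho(\theta)$ for small $\theta>0$ under uniform contexts, then $\rho(T^{-1/2})$ is unimprovable at $\beta_0$.*

*Proof.* (a) Let $\delta=KT^{-1/2}$ with $K\ge\sqrt d$. By Lemma C.1, the event

$$\epsilon_T\le\delta,\qquad \sqrt d\,\|\widehat\beta_T-\beta\|\le\delta$$

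has probability arbitrarily close to one for large $K$ and $T$. This is uniform over true parameters within $T^{-1/2}$ of $\beta$. On this event, (1) gives

$$U_T\le \frac1T\sum_tg^{4\delta}(\beta,z_t)+C\delta\le V(\beta)+C\rho(4\delta)+O_p(T^{-1/2}).$$

If $\mathcal E_\beta(z)$ is a singleton, apply (1) to both $\lambda$ and $-\lambda$. For $\sqrt d\,\|b'-\beta\|\le\delta$, this yields

$$|g(b',z)-g(\beta,z)|\le\Gamma^{2\delta}(\beta,z)+\delta.$$

Use this with $b'=\widehat\beta_T$ and with $b'$ equal to the true parameter $b$. Both $\widehat V_T^{\rm PI}$ and $V(b)$ are then within $O_p(\rho(T^{-1/2}))$ of $V(\beta)$.

(b) For any policy, the chain rule bounds the Kullback–Leibler divergence between the two data laws by $Td\theta^2\|\upsilon\|^2/2$. Take $\theta=c_0T^{-1/2}$ with $c_0$ small. Then $\|\beta_\theta-\beta_0\|\le T^{-1/2}$, and Pinsker's inequality bounds the total variation distance by $1/4$.

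Honesty now gives $\Pr_{\beta_0}\{U\ge V(\beta_\theta)\}\ge1/2$. Le Cam's two-point bound shows that any estimator errs by at least half of $V(\beta_\theta)-V(\beta_0)$, with probability at least $3/8$, under one of the two parameters. ∎

### A.3 Optimal Rate for Two Players (Theorem 2)

Write $\rho(\epsilon)=\epsilon^{1/n}$ if $n\ge2$, and $\rho(\epsilon)=\epsilon\log(1/\epsilon)$ if $n=1$. In this proof, $x$ and $y$ denote the row and column strategies.

**Step 1: an error bound at each context.** We track the constant in Hoffman's (1952) bound. Let $A_i(w)$ be row $i$ of the row player's payoff matrix, and let $\mathbf e_j$ be the coordinate vectors. For each $i_0$, consider all minors of the matrix with rows

$$\pm\mathbf e_j^\top\quad(j\in[k]),\qquad \pm\big(A_i(w)-A_{i_0}(w)\big)\quad(i\ne i_0).$$

A minor that is not identically zero uses at most $\min(m-1,k)=n$ payoff rows. It is therefore a polynomial in $w$ of degree at most $n$. The corresponding minors for the column player have degree at most $k-1\le n$. Let $q(w)$ be the smallest absolute value at $w$ among all these nonzero polynomials.

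Take $(x,y)\in\mathcal E_\beta^\epsilon(w)$ with supports $I$ and $J$, and fix $i_0\in I$. Consider the cone of vectors $y'$ satisfying

$$y'\ge0,\qquad y'_j\le0\ \ (j\notin J),$$
$$(A_i-A_{i_0})y'\le0\ \ (i\in[m]),\qquad (A_{i_0}-A_i)y'\le0\ \ (i\in I).$$

The vector $y$ violates each constraint by at most $\epsilon$. Let $y'$ be its Euclidean projection onto the cone, and suppose $y'\ne y$. By the optimality conditions and Carathéodory's theorem, $y-y'=H^\top\mu$. Here $\mu\ge0$, and $H$ consists of linearly independent constraint rows with $Hy'=0$. Hence

$$\|y-y'\|^2=\mu^\top Hy\le\sqrt k\,\epsilon\|\mu\|\le\sqrt k\,\epsilon\,\frac{\|y-y'\|}{\sigma_{\min}(H)}.$$

Some maximal minor of $H$ is nonzero at $w$, so its absolute value is at least $q(w)$. The entries of $H$ are bounded. The Cauchy–Binet formula therefore gives $\sigma_{\min}(H)\ge cq(w)$, and so $\|y-y'\|\le C\epsilon/q(w)$.

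Construct $x'$ in the same way. If $\epsilon/q(w)$ is small enough, both vectors can be normalized to probability vectors, with a further change of at most $C\epsilon/q(w)$. Their supports lie in $I$ and $J$, and all actions in $I$ and $J$ are best responses. The normalized pair is thus an exact equilibrium. Since $\mathcal X$ is bounded, in all cases

$$\sup_{(x,y)\in\mathcal E_\beta^\epsilon(w)}\operatorname{dist}\big((x,y),\mathcal E_\beta(w)\big)\le C\min\{1,\epsilon/q(w)\}. \tag{A.1}$$

**Step 2: averaging.** Lemma C.2 and Assumption 4.1 give $\Pr\{q(w)\le u\}\le Cu^{1/n}$. Therefore

$$\mathbb E\min\{1,\epsilon/q(w)\}\le\int_0^1\min\{1,C(\epsilon/u)^{1/n}\}\,du\le C\rho(\epsilon).$$

Since $W$ is Lipschitz in the profile, $\mathbb E\,\Gamma^\epsilon\le C\rho(\epsilon)$. Lemma A.1 proves (a). The upper bound in (c) follows from (1), (A.1) and Lemma C.1.

**Step 3: a hard family for $n\ge2$.** Put $\tau=w_1/2\in(0,1/2]$ and let $0\le\theta\le2^{-n}$. Define a zero-sum game with $n+1$ rows and $n$ columns. The row payoffs against $y$ are the linear forms

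$$L_i(y)=y_{i+1}-\tau y_i\quad(i<n),\qquad L_n=-\sum_{i<n}L_i,$$
$$L_{n+1}(y)=L_n(y)+\theta y_1-\tau y_n.$$

The forms $L_1,\dots,L_{n-1}$ are linearly independent. Their common kernel is spanned by the positive probability vector $y^0\propto(1,\tau,\dots,\tau^{n-1})$.

*Case $\tau^n>\theta$.* The uniform mixture of the first $n$ rows earns zero against every $y$. Against $y^0$, those rows earn zero and row $n+1$ earns strictly less. So the value is zero, and every optimal row strategy has $x_{n+1}=0$.

An optimal $y$ makes $L_1,\dots,L_n$ nonpositive. They sum to zero, so $y=y^0$. Since $y^0$ is positive, an optimal $x$ satisfies $\sum_{i\le n}x_iL_i\equiv0$, which forces the uniform mixture. The equilibrium is unique.

*Case $\tau^n<\theta$.* Put

$$S=1+\tau+\dots+\tau^{n-1},\qquad \nu=\frac{\theta-\tau^n}S,\qquad \nu'=\frac{\theta-\tau^n}{n+S-1}.$$

Define $\delta_n=1$ and $\delta_{j-1}=\tau\delta_j+\nu$ for $j=n,\dots,2$. Since $\tau,\nu\le1/2$, all $\delta_j$ lie in $(0,1]$. Solving the recursion gives $\theta-\tau\delta_1=\nu$. Comparing coefficients,

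$$\sum_{i<n}(1+\delta_i)L_i(y)+L_{n+1}(y)=\nu\sum_jy_j.$$

Thus $x\propto(1+\delta_1,\dots,1+\delta_{n-1},0,1)$ makes the column player indifferent, and $x_{n+1}\ge1/(2n)$.

Next set $y_1=1$ and $y_{i+1}=\tau y_i+\nu'$. This vector is positive and satisfies

$$L_i(y)=\nu'\quad(i\ne n),\qquad L_n(y)=-(n-1)\nu'<\nu'.$$

After normalization, $(x,y)$ is an equilibrium. The forms $L_i$ with $i\ne n$ are independent, because $L_{n+1}(y^0)\ne0$. Complementary slackness then determines both optimal strategies uniquely.

In summary, $x_{n+1}=0$ almost everywhere when $\theta=0$. For $\theta>0$, we have $x_{n+1}\ge1/(2n)$ on $\{0<w_1<2\theta^{1/n}\}$. Under uniform contexts,

$$\mathbb E\,x_{n+1}\ge\theta^{1/n}/n.$$

The two equilibrium policies are therefore $c\rho(\theta)$ apart in mean distance. The two-point argument in Lemma A.1(b) proves the lower bound in (c).

For (b), add $\mathbb I\{a_1=n+1\}$ to the column player's payoff. No best response changes, and now $W=x_{n+1}/2$. Lemma A.1(b) applies.

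To reach size $m\times k$, add copies of existing actions that require their owner to pay one unit to the opponent. These actions are strictly dominated, and they preserve the zero-sum property.

**Step 4: the $2\times2$ case.** Use the zero-sum game with

$$L_1(y)=w_1(y_1-y_2)+\theta,\qquad L_2(y)=-w_1(y_1-y_2).$$

For $w_1>\theta/2$, the unique equilibrium has $x=(1/2,1/2)$ and $y_2=1/2+\theta/(4w_1)$. For $0<w_1<\theta/2$, row 1 is strictly dominant and $y_2=1$. Hence

$$\mathbb E\,y_2-\tfrac12\ge\tfrac\theta4\log(2/\theta).$$

This proves the lower bound in (c). Adding $\mathbb I\{a_2=2\}$ to the row player's payoff proves (b). ∎

### A.4 Rates for Three or More Players (Theorem 3)

**Upper bound.** Consider the statement

$$\Phi(w,\epsilon,v):\quad\text{there is }x\in\mathcal E_\beta^\epsilon(w)\text{ with }W(x;\beta,w)\ge v.$$

It has $Nm$ existentially quantified variables and involves polynomials of degree at most $N+1$. By Lemma C.3, its truth is determined by the signs of finitely many nonzero polynomials of degree at most $\overline\kappa$. Write each of them as

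$$Q=\epsilon^j\{Q_0(w,v)+\epsilon Q_1(w,\epsilon,v)\},\qquad Q_0\not\equiv0.$$

Suppose $g(\beta,w)<v\le g^\epsilon(\beta,w)$ and $\epsilon\le1$. Then $\Phi(w,\epsilon,v)$ is true. By compactness, $\Phi(w,\epsilon',v)$ is false for some $\epsilon'\in(0,\epsilon)$. Some $Q(w,\cdot,v)$ therefore has different signs at the endpoints of $[\epsilon',\epsilon]$, and so vanishes in that interval. For this $Q$, we have $|Q_0(w,v)|\le C\epsilon$.

The pair $(w,v)$ ranges over a fixed box. Lemma C.2 gives

$$\int(g^\epsilon-g)(\beta,w)\,dw\le\sum_Q\mathrm{Leb}\{(w,v):|Q_0(w,v)|\le C\epsilon\}\le C\epsilon^{1/\overline\kappa}.$$

The same holds for $-\lambda$. Lemma A.1 proves (a).

**Lower bound.** Let $\ell=\lfloor(m-1)/2\rfloor$, and arrange $\lfloor N/3\rfloor$ triples of players in a chain. Each triple has two *workers*, labeled $+$ and $-$, and a *judge*. The workers have actions $0,\dots,\ell$ and strategies $y^\pm$. The judge has actions $0$ and $(j,\pm)$ for $j\in[\ell]$, and strategy $x$.

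Within a triple, define targets $\tau_{j+1}=y_j^+y_j^-/2$ for $1\le j<\ell$. In the first triple, $\tau_1=w_1/2$. In each later triple, $\tau_1$ is the quantity $y_\ell^+y_\ell^-/2$ of the preceding triple. Always $\tau_j\ge0$ and $\sum_j\tau_j\le1$. The payoffs are as follows.

- The judge earns $c_j^\pm=\tau_j-y_j^\pm$ from action $(j,\pm)$, and $c_0=-\sum_{j,\pm}c_j^\pm$ from action $0$.
- Worker $\pm$ earns $x_{(j,\pm)}-x_0$ from action $j\ge1$, and zero from action $0$.
- Worker $+$ in the last triple has an extra action $*$, which earns $\theta-y_\ell^-$. Here $0\le\theta<1/(2\ell)$.

These expressions are affine in $w$ and in each opponent's strategy, so they define a linear contextual game. Each player has at most $m$ actions. Pad with strictly dominated actions, and give any remaining players a strictly dominant action.

We claim that all of a judge's payoffs vanish in any equilibrium. Otherwise, since they sum to zero, the judge uses only actions with positive payoff. There are two cases.

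- If $x_0>0$, then $c_0>0$, so some $c_j^\pm<0$. The judge does not use $(j,\pm)$, so the corresponding worker earns $-x_0<0$ from action $j$. Thus $y_j^\pm=0$ and $c_j^\pm=\tau_j\ge0$, a contradiction.
- If $x_0=0$, some $x_{(j,\pm)}\ge1/(2\ell)>\theta$. That worker uses only actions $j'\in[\ell]$ with $x_{(j',\pm)}>0$. Each such action has $y_{j'}^\pm<\tau_{j'}$. Summing gives $1<\sum_j\tau_j\le1$, a contradiction.

Hence $y_j^\pm=\tau_j$ throughout. By induction, the $i$-th target along the chain equals $2(w_1/4)^{2^{i-1}}$. The targets in any triple sum to less than $2/3$, and the final target is $2(w_1/4)^{\underline\kappa}$.

The last worker $+$ thus has remaining mass greater than $1/3$. It goes to $*$ if $2(w_1/4)^{\underline\kappa}<\theta$, and to $0$ if the inequality is reversed. For $w_1>0$, all targets are positive, so the workers' indifference conditions determine each judge's strategy. An equilibrium exists by Nash's theorem, and we have shown that it is unique for almost every $w$.

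The last worker $-$ uses action $0$, so its equilibrium payoff is zero. Add to its payoff the indicator that worker $+$ plays $*$, and let $\lambda$ select this payoff. Equilibria are unchanged. For small $\theta$,

$$V(\beta_\theta)-V(\beta_0)\ge\tfrac43(\theta/2)^{1/\underline\kappa}.$$

Lemma A.1 proves (b). ∎

## B Proofs of Results for $\sqrt T$ Inference

### B.1 Lipschitz Value under Richness (Theorem 4)

Extend the payoffs and $g$ to all $w\in\mathbb R^s$ by the same formulas. Let $J(x;b)$ be the $D\times s$ slope matrix of $F(x,\cdot\,;b)$. It is continuous in $(x,b)$, and $\mathcal X$ is compact. So $J(x;b)$ has a uniformly bounded right inverse for all $x$ and all $b$ near $\beta$. This also proves openness.

**Step 1: moving the context.** Take $x\in\mathcal E_b^\epsilon(w)$. Raise the payoff of each action used by $x$ to that player's best-response payoff. This changes $F(x,w;b)$ by at most $C\epsilon$ and makes the equilibrium conditions hold exactly. Those conditions depend only on $x$ and $F$.

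The same change in $F$ can be produced by moving $w$ a distance at most $C\epsilon$. Hence $x\in\mathcal E_b(w')$ for some $\|w'-w\|\le r:=C\epsilon$, and

$$g^\epsilon(b,w)\le\sup_{w'\in B(w,r)}g(b,w')+C\epsilon. \tag{B.1}$$

**Step 2: averaging.** The set $\{(b,v,w):g(b,w)>v\}$ is described by a fixed finite family of polynomials. Fix $(b,v)$, and multiply the members that do not vanish identically in $w$. The product is a nonzero polynomial of bounded degree. Its zero set contains the boundary of $\{w:g(b,w)>v\}$.

If $g(b,w)\le v<\sup_{B(w,r)}g(b,\cdot)$, then $w$ lies within $r$ of that boundary. By Lemma C.4, such $w\in[0,1]^s$ have measure at most $Cr$, uniformly in $(b,v)$. Integrating over the bounded range of $v$ and using (B.1),

$$\int_{[0,1]^s}(g^\epsilon-g)(b,w)\,dw\le C\epsilon$$

for small $\epsilon$, uniformly for $b$ near $\beta$. The same holds for $-\lambda$, so Lemma A.1 gives the rate.

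By (1), with $\delta=\sqrt d\,\|b-b'\|$,

$$\big(g(b',w)-g(b,w)\big)_+\le(g^{2\delta}-g)(b,w)+\delta.$$

Integrating, and then exchanging $b$ and $b'$, proves (2).

**Step 3: genericity.** For fixed $x$, the linear map $b\mapsto J(x;b)$ is onto, as one sees by taking slopes that depend only on a player's own action. Matrices of rank less than $D$ have codimension $s-D+1$. Since $\dim\mathcal X=D$, the semialgebraic set of rank-deficient pairs $(x,b)$ has dimension at most $D+p-(s-D+1)$. This is less than $p$ when $s\ge2D$, so its projection to $\mathbb R^p$ is null. ∎

### B.2 Local Behavior of the Value

Write $\operatorname{Av}_{t,K}$ for the Lebesgue average over $b\in B(\beta,Kt^{-1/2})$.

**Lemma B.1.** *There is a null set $\mathcal N$ such that, in either case of Theorem 5, the following hold for every fixed $K\ge1$:*

$$\operatorname{Av}_{t,K}\,\mathbb E\|\nabla g_{h_t}(b,z)\|=O(1), \tag{B.2}$$

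$$\operatorname{Av}_{t,K}\big|V(b)+\nabla V_{h_t}(b)^\top(\beta-b)-V(\beta)\big|=o(t^{-1/2}). \tag{B.3}$$

*Moreover, on some ball $B(\beta,\delta)$ there is a bounded function $\varrho\ge0$ with*

$$|V(b)-V(\beta)|\le C\|b-\beta\|+\varrho(b),\qquad \int_{B(\beta,r)}\varrho=o(r^{p+1})\ \text{ as }r\to0. \tag{B.4}$$

*Proof in case (i).* By (2), $V$ is Lipschitz near $\beta$, so (B.4) holds with $\varrho=0$. The identity

$$\nabla g_h(b,z)=-h^{-1}\int\{g(b+hv,z)-g(b,z)\}\nabla\varphi(v)\,dv$$

and (2) give (B.2).

We next show that, as $b\to\beta$ outside a null set,

$$V(b)-V(\beta)-\nabla V(b)^\top(b-\beta)=o(\|b-\beta\|). \tag{B.5}$$

Let $f$ be the context density. Given $\varepsilon>0$, choose a polynomial $q$ with $|f-q|\le\varepsilon$ on the cube. The function $V^{(q)}(b)=\int_{[0,1]^s}g(b,w)q(w)\,dw$ is Lipschitz by (2). It therefore satisfies (B.5) by Lemma C.5.

Also by (2), $V-V^{(q)}$ is $C\varepsilon$-Lipschitz. At almost every $b$, it contributes at most $2C\varepsilon\|b-\beta\|$ to the left side of (B.5). Letting $\varepsilon\to0$ along a sequence proves (B.5).

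Finally, $\nabla V_h(b)$ is the average of $\nabla V(b')$ over $b'=b+hv$, with $v\sim\varphi$. For almost every such $b'$, Lipschitz continuity and (B.5) give

$$V(b)+\nabla V(b')^\top(\beta-b)-V(\beta)=o(\|b'-\beta\|)+O(h).$$

Since $h_t=o(t^{-1/2})$, this proves (B.3).

*Proof in case (ii).* By Lemma C.6, $g(\cdot,z)$ has a uniformly bounded number of monotone pieces on every line parallel to a coordinate axis. It is also locally bounded, uniformly in $z$. Its variation along the segments of any fixed box is thus uniformly bounded.

By Fubini's theorem, $g(\cdot,z)$ has locally bounded variation, uniformly in $z$. Write $\mathrm Dg(\cdot,z)$ for its distributional gradient. Then $\mu=\mathbb E|\mathrm Dg(\cdot,z)|$ is a locally finite measure, and $V$ has locally bounded variation, with $|\mathrm DV|\le\mu$.

By Lemma C.7, for every $\beta$ outside a null set $\mathcal N$, there is a vector $\gamma$ such that

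$$\mu(B(\beta,r))=O(r^p),\qquad |\mathrm DV-\gamma\,\mathrm{Leb}|(B(\beta,r))=o(r^p),$$

and such that (B.4) holds with $\varrho(b)=|V(b)-V(\beta)-\gamma^\top(b-\beta)|$. Smoothing commutes with differentiation, so

$$\int_{B(\beta,r)}\mathbb E\|\nabla g_h(b,z)\|\,db\le\mu(B(\beta,r+h)),$$

$$\int_{B(\beta,r)}\|\nabla V_h(b)-\gamma\|\,db\le|\mathrm DV-\gamma\,\mathrm{Leb}|(B(\beta,r+h)).$$

Take $r=Kt^{-1/2}$ and $h=h_t\le r$. The first inequality gives (B.2). The integrand in (B.3) is at most $\varrho(b)+r\|\nabla V_h(b)-\gamma\|$, so the second gives (B.3). ∎

### B.3 Asymptotic Normality (Theorem 5)

**Step 1: a good event.** Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that

$$\lambda_{\min}(G_{t-1})\ge c_1t,\qquad \|b_t-\beta\|<\delta,\qquad \mathbb P_tzz^\top\succeq\Sigma/2,$$

and $\Omega_a/2\preceq\widehat\Omega_{a,t}\preceq2\Omega_a$ for all $a$. Here $c_1$ is from Lemma C.1 and $\delta$ is from Lemma B.1. By Lemma C.1, the Borel–Cantelli lemma and the strong law for martingales, almost surely $\mathcal G_t$ fails only finitely often.

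On $\mathcal G_t$, Assumption 2.2 places the eigenvalues of $\widehat Q_t$ and $\widehat S_t$ in a fixed interval $[c,C]$.

Adding $u$ to all intercepts of player $i$ leaves the equilibria unchanged and adds $\lambda_iu$ to $g$. The derivative of $g_h$ in that direction is therefore exactly $\lambda_i$. Since $\lambda\ne0$, we get $\|\gamma_t\|\ge c$. Consequently, on $\mathcal G_t$,

$$c(1+\|\eta_t\|)\le\widehat\sigma_t\le C(1+\|\gamma_t\|). \tag{B.6}$$

**Step 2: from averages to $b_t$.** Let $f_t(b)\ge0$ be any random function determined by the data before round $t$. On the event $\|\widehat\beta_{t-1}-\beta\|\le(K-1)t^{-1/2}$, averaging over $\zeta_t$ gives

$$\mathbb E_{\zeta_t}f_t(b_t)\le K^p\operatorname{Av}_{t,K}f_t.$$

By Lemma C.1, this event has probability arbitrarily close to one for large $K$ and $t$. Thus, if $\mathbb E\operatorname{Av}_{t,K}f_t$ is $o(1)$ for every $K$, then $f_t(b_t)=o_p(1)$. If it is $O(1)$ for every $K$, then $f_t(b_t)=O_p(1)$.

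For fixed $b$ near $\beta$, we have $\|\nabla g_h(b,z)\|\le C/h$. The contexts are independent, so

$$\mathbb E\|\mathbb P_t\nabla g_{h_t}(b,z)-\nabla V_{h_t}(b)\|^2\le\frac C{(t-1)h_t}\,\mathbb E\|\nabla g_{h_t}(b,z)\|.$$

By (B.2), the average of this bound is $O(t^{-1/4})$. Also $\|\nabla V_h(b)\|\le\mathbb E\|\nabla g_h(b,z)\|$. Therefore

$$\gamma_t-\nabla V_{h_t}(b_t)=o_p(1),\qquad \gamma_t=O_p(1). \tag{B.7}$$

Applying the same principle to (B.3), and to the empirical variance of the bounded function $g(b,\cdot)$, gives

$$V(b_t)+\gamma_t^\top(\beta-b_t)-V(\beta)=o_p(t^{-1/2}), \tag{B.8}$$

$$\operatorname{Var}_{\mathbb P_t}g(b_t,z)-\operatorname{Var}_Pg(b_t,z)=o_p(1). \tag{B.9}$$

In (B.8) we also used (B.7) and $\|b_t-\beta\|=O_p(t^{-1/2})$.

Define $Q_t$ and $S_t$ like $\widehat Q_t$ and $\widehat S_t$, but using $P$ and $\Omega_a$. The uniform law of large numbers for the class in Assumption 4.3, together with consistency of $\widehat\Omega_{a,t}$, gives

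$$\widehat Q_t-Q_t=o_p(1),\qquad \widehat S_t-S_t=o_p(1). \tag{B.10}$$

**Step 3: the accumulated bias.** On $\mathcal G_t$,

$$R_t:=\mathbb E[Y_t\mid\mathcal F_{t-1}]-V(\beta)=V(b_t)-V(\beta)+\eta_t^\top Q_t(\beta-b_t).$$

By (B.7) and (B.10), $Q_t\eta_t-\gamma_t=o_p(1)$. Thus (B.6) and (B.8) show that

$$Z_t:=\mathbb I_{\mathcal G_t}\sqrt t\,|R_t|/\widehat\sigma_t\xrightarrow{p}0.$$

We upgrade this to convergence in mean. By (B.4) and (B.6),

$$Z_t\le C\,\mathbb I_{\mathcal G_t}\sqrt t\,\|b_t-\beta\|+C\,\mathbb I_{\mathcal G_t}\sqrt t\,\varrho(b_t).$$

The first term is bounded in $L^2$ by Lemma C.1. For the second, the law of $b_t$ restricted to $\mathcal G_t$ has a density at $b$ of at most

$$Ct^{p/2}\Pr\big\{\lambda_{\min}(G_{t-1})\ge c_1t,\ \|\widehat\beta_{t-1}-b\|\le t^{-1/2}\big\}\le Ct^{p/2}e^{-c\sqrt t\|b-\beta\|}.$$

Splitting into shells of width $t^{-1/2}$ gives

$$\mathbb E\big[\mathbb I_{\mathcal G_t}\sqrt t\,\varrho(b_t)\big]\le C\sum_{j\ge1}e^{-cj}\,t^{(p+1)/2}\int_{B(\beta,\min\{\delta,\,jt^{-1/2}\})}\varrho.$$

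By (B.4), the $j$-th summand tends to zero and is at most $Cj^{p+1}e^{-cj}$. Dominated convergence shows that the sum tends to zero.

Hence $(Z_t)$ is uniformly integrable and $\mathbb EZ_t\to0$. It follows that

$$\mathbb E\Big|T^{-1/2}\sum_{t\le T}\mathbb I_{\mathcal G_t}R_t/\widehat\sigma_t\Big|\le T^{-1/2}\sum_{t\le T}t^{-1/2}\,\mathbb EZ_t\to0. \tag{B.11}$$

**Step 4: the martingale.** Define

$$\xi_t=\mathbb I_{\mathcal G_t}\big(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\big)/\widehat\sigma_t.$$

These are martingale differences. On $\mathcal G_t$,

$$Y_t=g(b_t,z_t)+\eta_t^\top X_t^\top e_t+\eta_t^\top X_t^\top X_t(\beta-b_t).$$

The first two terms are conditionally uncorrelated, with variances $\operatorname{Var}_Pg(b_t,z)$ and $\eta_t^\top S_t\eta_t$. The third has absolute value at most $C\|\eta_t\|\|b_t-\beta\|$. By (B.6), (B.9) and (B.10),

$$\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\xrightarrow{p}1,\qquad \mathbb E[\xi_t^4\mid\mathcal F_{t-1}]\le C.$$

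The conditional variances are bounded, so their averages converge to one in $L^1$. The fourth-moment bound gives the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) yields $T^{-1/2}\sum_t\xi_t\xrightarrow{D}N(0,1)$.

The finitely many rounds outside $\mathcal G_t$ are negligible. With (B.11),

$$\frac{\widehat V_T-V(\beta)}{\widehat{\rm se}_T}=\frac1{\sqrt T}\sum_{t\le T}\frac{Y_t-V(\beta)}{\widehat\sigma_t}=\frac1{\sqrt T}\sum_{t\le T}\xi_t+o_p(1).$$

**Step 5: the length.** By (B.6) and (B.7), the sequence $(\widehat\sigma_t)$ is tight. By Markov's inequality, at least half of $\widehat\sigma_1,\dots,\widehat\sigma_T$ are at most $K$, except with probability at most $2\sup_t\Pr\{\widehat\sigma_t>K\}$. On that event, $\widehat{\rm se}_T\le2K/\sqrt T$. ∎

### B.4 Necessity of Persistent Exploration (Theorem 6)

For $0\le\theta\le1/4$, define $\beta_\theta$ by

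$$u_1(1,\cdot)=0,\qquad u_1(2,1)=w_1-\tfrac12-\theta,\qquad u_1(2,2)=w_1-\tfrac12,$$

$$u_2(\cdot,2)=0,\qquad u_2(1,1)=1+\tfrac{w_2}2,\qquad u_2(2,1)=-1+\tfrac{w_2}2.$$

The slope matrix of $F$ is $\operatorname{diag}(-1,1/2)$, so Assumption 4.2 holds.

At $\theta=0$, the unique equilibrium is $(1,1)$ for $w_1<1/2$ and $(2,2)$ for $w_1>1/2$. For $\theta>0$, nothing changes outside $w_1\in[1/2,1/2+\theta]$. Inside this interval, $(1,1)$ is an equilibrium and gives player 2 at least one. Hence $V(\beta_\theta)-V(\beta_0)\ge\theta$.

The two models differ only at the profile $(2,1)$. We bound its probability under $\beta_0$. Let $x$ be the probability of row 2, $y$ the probability of column 1, and $\delta=|w_1-1/2|$. Let $\mathrm{Gap}$ be the Nash gap in that round.

- If $w_1<1/2$, then $\mathrm{Gap}\ge x\delta$.
- If $w_1>1/2$ and $x\le7/8$, then $\mathrm{Gap}\ge\delta/8$.
- If $w_1>1/2$ and $x>7/8$, column 1 earns at most $-1/4$, so $\mathrm{Gap}\ge y/4$.

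In every case, $xy\le8\,\mathrm{Gap}/\delta$. Separating rounds with $\delta\le u$, the expected number of plays of $(2,1)$ is at most $2uT+8R/u$. For $u=2\sqrt{R/T}$, this equals $8\sqrt{RT}$.

Take $\theta=(RT)^{-1/4}/4$. The Kullback–Leibler divergence between the data laws is at most $4\theta^2\sqrt{RT}=1/4$, so their total variation distance is less than $1/2$. Le Cam's two-point bound completes the proof. ∎

## C Auxiliary Results

**Lemma C.1** (Least squares). *Under Assumptions 2.1 and 2.2, there are $c_1,c,C>0$, not depending on $\beta$, such that for all $t\ge2$ and $u>0$,*

$$\Pr\{\lambda_{\min}(G_{t-1})<c_1t\}\le Ce^{-ct},$$

$$\Pr\{\lambda_{\min}(G_{t-1})\ge c_1t,\ \sqrt t\,\|\widehat\beta_{t-1}-\beta\|>u\}\le Ce^{-cu^2}.$$

*Proof.* We have $\mathbb E[X_l^\top X_l\mid\mathcal F_{l-1}]\succeq\pi_0\lambda_{\min}(\Sigma)I$. Azuma's inequality, applied to each bounded entry of $X_l^\top X_l$, gives the first bound. When $\lambda_{\min}(G_{t-1})\ge c_1t$,

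$$\|\widehat\beta_{t-1}-\beta\|\le\Big\|\sum_{l<t}X_l^\top e_l\Big\|\Big/(c_1t).$$

Each coordinate of the sum is a martingale with conditionally $\sigma_e$-sub-Gaussian increments. This gives the second bound. ∎

The remaining lemmas are published results.

**Lemma C.2** (Sublevel sets; Carbery and Wright, 2001). *Let $Q$ be a nonzero polynomial of degree at most $n$, where $n\ge1$, and let $\mathcal B$ be a bounded box. There is $C$ such that $\mathrm{Leb}\{w\in\mathcal B:|Q(w)|\le u\}\le Cu^{1/n}$ for all $u>0$.*

**Lemma C.3** (Quantifier elimination; Basu, Pollack and Roy, 2006, Theorem 14.16). *Consider a formula with one block of $M$ existential real variables and polynomials of degree at most $\nu\ge2$. It is equivalent to a quantifier-free formula whose polynomials have degree at most $\nu^{O(M)}$. The implied constant is universal.*

**Lemma C.4** (Tubes; Basu and Lerario, 2021, Theorem 1.1). *Let $Q$ be a nonzero polynomial on $\mathbb R^s$ of degree at most $\nu$. The points of $[0,1]^s$ within distance $r\le1$ of its zero set have measure at most $C(s,\nu)\,r$.*

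**Lemma C.5** (Semismooth integrals). *Let $f$ be locally bounded and semialgebraic. Suppose $\psi(b)=\int_{[0,1]^s}f(b,w)\,dw$ is Lipschitz near $\beta$. Then*

$$\psi(b)-\psi(\beta)-\nabla\psi(b)^\top(b-\beta)=o(\|b-\beta\|)$$

*as $b\to\beta$ through points where $\psi$ is differentiable.*

Indeed, $\psi$ is constructible by Cluckers and Miller (2011, Theorem 1.3). It is therefore definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1994). Locally Lipschitz definable functions are semismooth (Bolte, Daniilidis and Lewis, 2009), which implies the displayed property.

**Lemma C.6** (Uniform monotonicity; van den Dries, 1998, Chapter 3). *Let $f(\tau,y)$ be semialgebraic, with $\tau\in\mathbb R$. There is $M$ such that, for every $y$, the line splits into at most $M$ points and intervals on each of which $f(\cdot,y)$ is monotone.*

**Lemma C.7** (Differentiation; Ambrosio, Fusco and Pallara, 2000, Section 2.4 and Theorem 3.83). *Let $\mu$ be a locally finite Borel measure on $\mathbb R^p$, and let $V$ have locally bounded variation. For almost every $\beta$, there is $\gamma\in\mathbb R^p$ such that, as $r\to0$,*

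$$\mu(B(\beta,r))=O(r^p),\qquad |\mathrm DV-\gamma\,\mathrm{Leb}|(B(\beta,r))=o(r^p),$$

$$\int_{B(\beta,r)}|V(b)-V(\beta)-\gamma^\top(b-\beta)|\,db=o(r^{p+1}).$$
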